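# Observational Equivalence of Quasi-Markovian Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when two causal graphs with unobserved confounders generate the same distributions on finite-valued observed variables. Conditional independence does not answer this question, because such graphs also imply Verma constraints and inequalities. We answer it for quasi-Markovian graphs, in which no variable has more than one confounder. Two pruning operations preserve the set of distributions, and two graphs are equivalent if, and only if, their pruned forms have the same skeleton and v-structures, with the confounders counted as vertices. The resulting test takes $O(n^4)$ time on $n$ variables and does not depend on the state spaces. Inequivalent graphs are always distinguished by a support of at most four binary configurations. We also give a polynomial time criterion for the distributions of an arbitrary causal graph to be contained in those of a quasi-Markovian graph with the same topological order. Both results build on the pairwise test for valid hyperarcs that Shridharan and Iyengar developed to compute causal bounds.

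## 1. Introduction

Given two causal graphs on the same observed variables, can observational data ever tell them apart? Consider a study with a randomized encouragement $Z$, a treatment $X$, a biomarker $M$ and an outcome $Y$. Suppose one unobserved variable influences $X$, $M$ and $Y$. Table 1 lists four hypotheses about the remaining edges.

| Graph | Edges between observed variables |
|---|---|
| $G_1$ | $Z\to X\to M\to Y$ |
| $G_2$ | $Z\to X\to M\to Y$ and $X\to Y$ |
| $G_3$ | $Z\to X\to Y\to M$ and $X\to M$ |
| $G_4$ | $Z\to X\to Y\to M$ |

*Table 1: Running example. In each graph, $X$, $M$ and $Y$ share a confounder.*

None of these graphs implies a conditional independence among the observed variables. Yet we will see that only $G_2$ and $G_3$ generate the same distributions. The other pairs differ in their inequality constraints, of which the instrumental inequality of Pearl (1995) is the simplest example.

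Without confounders, two graphs are equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). Ali et al. (2009) characterize when graphs with confounders imply the same conditional independences, and Dai et al. (2026) characterize equivalence of linear non-Gaussian models. Equality of the full non-parametric models is stated as an open problem by Evans (2023). Henson et al. (2014) and Evans (2016) give transformations that preserve the model. Evans (2016), Fraser (2020) and Khanna et al. (2023) give ways to show that models differ, and Evans (2023) shows that a graph is equivalent to one without confounders exactly when it implies no nontrivial inequalities. Ansanelli et al. (2025) extend these rules and study inclusion among graphs with a fixed topological order. They obtain a complete answer for three observed variables, and bound the number of classes on four variables between 1256 and 1444.

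We focus on quasi-Markovian graphs, a standard class in work on causal bounds (Zaffalon et al., 2020; Shridharan and Iyengar, 2023a). It contains the instrumental, front-door, Verma and Bell graphs. Sachs et al. (2026) compute all constraints of such a graph by enumerating the facets of polytopes, and exhibit two graphs that differ only in their inequalities. Their computation depends on the state spaces, and returns 53,856 inequalities for one graph on six variables.

In this work, we compare graphs without listing their constraints. Shridharan and Iyengar (2023b) shrink the linear programs for causal bounds by grouping response functions into *hyperarcs*, and show that a hyperarc can be validated by examining two configurations at a time. We use this fact to identify the parts of a graph that affect its distributions. We obtain the following results.

(a) In Section 3 we give two operations that prune a quasi-Markovian graph without changing its distributions.

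(b) In Section 4 we show that these operations are complete: after pruning, observational equivalence is the Verma–Pearl criterion. This settles the equivalence problem for quasi-Markovian graphs, for any number of variables and all finite state spaces.

(c) In Section 5 we settle the ordered inclusion problem of Ansanelli et al. (2025) whenever the containing graph is quasi-Markovian. The other graph may have arbitrary confounding.

Section 2 sets up the notation, and Section 6 describes what remains open. Two standard lemmas are proved in Appendix A.

## 2. Causal Graphs and Hyperarcs

Let $V$ be a set of $n$ observed variables. Each takes values in a fixed finite set containing $0$ and $1$. A *configuration* $x$ assigns a value to every variable, and $x_S$ is its restriction to $S$.

A *causal graph* $G$ is a directed acyclic graph (DAG) on $V$ together with unobserved parentless *confounders*, each with at least two children in $V$. Unless stated otherwise, edges and parents $pa_G(v)$ refer to the DAG on $V$. The *model* $\mathcal M(G)$ is the set of distributions generated by equations
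$$X_v=f_v\big(X_{pa_G(v)},\ \text{confounders of } v,\ \text{private noise of } v\big),$$
where all confounders and noises are independent and finite-valued. There is no loss in taking confounders to be parentless (Evans, 2016) or finite-valued (Rosset et al., 2018). Two graphs are *observationally equivalent* if their models are equal.

**Definition 1 (Quasi-Markovian graph).** A causal graph is quasi-Markovian if each variable has at most one confounder.

The child sets of the confounders and the remaining singletons then partition $V$ into *districts*. We combine the confounder and the private noises of a district $D$ into one variable $U_D$, the *noise of $D$*. An edge is *internal* if its ends lie in one district. For $v\in D$, the set of *external parents* is $\operatorname{ext}(v)=pa_G(v)\setminus D$.

**Definition 2 (Hyperarcs and conflicts).** Let $F$ be a DAG on $V$ and let $D\subseteq V$. A *hyperarc* of $D$ is a function $h$ from values of $V\setminus D$ to values of $D$. A configuration $x$ *lies on* $h$ if $h(x_{V\setminus D})=x_D$. The hyperarc is *$F$-valid* if it is the solution map of some equations $x_v=g_v(x_{pa_F(v)})$, $v\in D$. Two configurations *$F$-conflict in $D$* if, for some $v\in D$, they agree on $pa_F(v)$ and differ at $v$.

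Conflict is the exclusivity relation of Poderini et al. (2020). The next lemma is Theorem 5 of Shridharan and Iyengar (2023b). They state it when $V\setminus D$ precedes $D$, but their argument does not need this.

**Lemma 3 (Validity is pairwise).** A hyperarc of $D$ is $F$-valid if, and only if, no two configurations on it $F$-conflict in $D$.

*Proof.* Solutions of the same equations do not conflict. Conversely, if there is no conflict, the configurations on $h$ define a partial function $x_{pa_F(v)}\mapsto x_v$ for each $v\in D$. Extend these functions arbitrarily. By acyclicity the equations have a unique solution for each $x_{V\setminus D}$, and $h(x_{V\setminus D})$ is a solution. ∎

Given an order on $V$, a distribution $P$ and a configuration with $P(x)>0$, define
$$Q_D(x)=\prod_{v\in D}P(x_v\mid x_{<v}).$$
The following is the factorization of Tian and Pearl (2002), written in terms of hyperarcs.

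**Lemma 4 (Factorization).** Let $H$ be quasi-Markovian. Then $P\in\mathcal M(H)$ if, and only if, each district $D$ has a random $H$-valid hyperarc $h_D$ such that
$$P(x)=\prod_D \Pr(x\text{ lies on }h_D)\quad\text{for all }x.$$
In that case $Q_D(x)=\Pr(x\text{ lies on }h_D)$ whenever $P(x)>0$, for every topological order of $H$. Moreover, $\mathcal M(H)$ is closed.

## 3. Pruning the Graph

Throughout this section $G$ is quasi-Markovian. By Lemma 4, its model depends only on its districts and their valid hyperarcs.

### 3.1 Removing Edges

Consider the edge $M\to Y$ in $G_2$. Two configurations on a valid hyperarc that agree at $X$ also agree at $M$, and hence at $Y$. So the hyperarc stays valid when the edge is removed. We now generalize this observation.

**Definition 5 (Entry path).** An *entry path* of a set $D$ is a directed path $v_0\to v_1\to\dots\to v_k$ with $k\ge1$, $v_0\notin D$ and $v_1,\dots,v_k\in D$. It is *chordless* if there is no edge $v_i\to v_j$ with $j\ge i+2$. An internal edge is *essential* if it lies on a chordless entry path of its district.

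Every entry path can be shortened to a chordless one with the same ends, using a subset of its vertices. Essential edges are the "instrumental type" structures that Sachs et al. (2026, Remark 2) show to produce an inequality.

**Lemma 6.** Let $F$ and $F'$ be DAGs on $V$. Suppose every entry path of $D$ in $F$ contains an $F'$-parent of its last vertex. Then every $F$-valid hyperarc of $D$ is $F'$-valid.

*Proof.* Let $x$ and $y$ lie on an $F$-valid hyperarc and differ at $v\in D$. Then they differ at some $F$-parent of $v$. Repeating this step until we leave $D$ gives an entry path to $v$ on which $x$ and $y$ differ everywhere. This path contains an $F'$-parent of $v$. Hence $x$ and $y$ do not $F'$-conflict, and Lemma 3 applies. ∎

To *trim* $G$ is to delete all internal edges that are not essential. The next lemma is a path version of the edge-adding rule of Henson et al. (2014).

**Lemma 7.** Trimming does not change the model.

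*Proof.* Deleting edges cannot enlarge the model. Chordless entry paths survive trimming, so every entry path contains a surviving parent of its last vertex. The other inclusion now follows from Lemmas 6 and 4. ∎

### 3.2 Splitting Districts

In the front-door graph $X\to M\to Y$ with district $\{X,Y\}$, the confounder can be replaced by an edge $X\to Y$. The general operation combines Lemma 6 with the face-splitting rule of Evans (2016, Proposition 6.1).

**Definition 8 (Detachable set).** A nonempty proper subset $C$ of a district $D$ is *detachable* if

1. no edge joins $C$ and $D\setminus C$, and
2. $\operatorname{ext}(c)\subseteq\operatorname{ext}(d)$ for all $c\in C$ and $d\in D\setminus C$.

To *split* $D$ is to replace it by the two districts $C$ and $D\setminus C$, and to add all edges from $C$ to $D\setminus C$.

**Lemma 9.** Splitting yields an acyclic graph $G'$ with $\mathcal M(G')=\mathcal M(G)$.

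*Proof.* Suppose a closed directed walk uses a new edge $c\to d$. Follow it backwards from $c$ until it leaves $C$. The vertex reached is an external parent of a member of $C$, and hence a parent of $d$ in $G$. Using this edge as a shortcut gives a closed walk with fewer new edges. Repeating gives a cycle in $G$, so $G'$ is acyclic.

Let $G''$ have the edges of $G'$ and the districts of $G$. Clearly $\mathcal M(G')\subseteq\mathcal M(G'')$. An entry path of $D$ in $G''$ that ends with a new edge $c\to d$ has all its intermediate vertices in $C$, so it starts at a $G$-parent of $d$. Any other entry path ends with an edge of $G$. Lemmas 6 and 4 give $\mathcal M(G'')\subseteq\mathcal M(G)$.

Conversely, fix equations for $G$. Let $\xi$ denote the values of $C$ and its external parents. Every member of $D\setminus C$ can read $\xi$ in $G'$. The event $E_\xi$ that $U_D$ satisfies the equations of $C$ at $x$ depends on $x$ only through $\xi$. Give $C$ the noise $U_D$. Give $D\setminus C$ an independent noise $(W_\xi)_\xi$, where $W_\xi$ has the law of $U_D$ given $E_\xi$ (any law if $E_\xi$ is null), and let its equations use $W_\xi$ in place of $U_D$. The probability that all equations of $D$ hold at $x$ is unchanged, and so is $P(x)$. ∎

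### 3.3 Computing the Pruned Graph

A graph is *pruned* if all its internal edges are essential and it has no detachable set.

> **Algorithm 1: Pruning a quasi-Markovian graph**
>
> **Input:** a quasi-Markovian graph $G$.
>
> 1. Trim $G$.
> 2. While some district has a detachable set, split it.
>
> **Output:** the resulting graph $G^*$.

Chordless entry paths survive both steps, so $G^*$ is pruned. By Lemmas 7 and 9, $\mathcal M(G^*)=\mathcal M(G)$.

An internal edge $u\to v$ is essential exactly when some entry path to $u$ avoids $pa_G(v)\setminus\{u\}$, which takes one graph search to check. To find detachable sets, draw an arc from $u$ to $w$ in the same district when they are joined by an edge or $\operatorname{ext}(u)\not\subseteq\operatorname{ext}(w)$. The detachable sets are the nonempty proper subsets of a district with no outgoing arc. One can be found in $O(n^3)$ time from the strongly connected components. There are fewer than $n$ splits, so Algorithm 1 takes $O(n^4)$ time.

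## 4. Characterizing Equivalent Graphs

Let $G^+$ be the DAG whose vertices are $V$ and the confounders of $G$, each confounder being named by its child set. The *skeleton* of a DAG is its underlying undirected graph. A *v-structure* is a path $x\to y\leftarrow z$ with no edge between $x$ and $z$. We say that $G$ *realizes* $\Sigma\subseteq\{0,1\}^V$ if $\Sigma$ is the support of some distribution in $\mathcal M(G)$.

**Theorem 10 (Equivalence).** Let $G$ and $H$ be quasi-Markovian graphs on $V$, and let $G^*$ and $H^*$ be any outputs of Algorithm 1. The following are equivalent.

(a) $\mathcal M(G)=\mathcal M(H)$.

(b) $G$ and $H$ realize the same subsets of $\{0,1\}^V$ of size at most four.

(c) $G^*$ and $H^*$ have the same districts, and $(G^*)^+$ and $(H^*)^+$ have the same skeleton and v-structures.

In particular, equivalence does not depend on the state spaces and can be decided in $O(n^4)$ time.

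In the running example, $G_1$ and $G_4$ are already pruned. Both $G_2$ and $G_3$ are pruned to the graph with edges $Z\to X$, $X\to M$ and $X\to Y$. The three skeletons differ, so there are three equivalence classes.

The main work is to show that (b) implies (c). Write $G\approx H$ when $G$ and $H$ are quasi-Markovian and satisfy (b). We recover first the essential edges, then the districts, and finally the directions of the edges that touch them. When describing a support, we use the name of a vertex for its value.

### 4.1 Recovering Essential Edges

Let $G[S]$ be the induced graph on $S$, whose districts are the nonempty sets $D\cap S$. A *source* of $G[S]$ is a vertex with no parent in $S$. The *copy support* on $S$ is $\{0\cdots0,\,1\cdots1\}$. The following facts are standard; see Steudel and Ay (2015), Evans (2016) and Khanna et al. (2023).

**Lemma 11.**

(i) If $G\approx H$, then $G[S]\approx H[S]$.

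(ii) If $G[S]$ realizes $\Sigma$ and $u$ has no child in $S$, then $G[S\setminus\{u\}]$ realizes the projection of $\Sigma$.

(iii) $G[S]$ realizes the copy support if, and only if, all its sources lie in one district.

Call two vertices *adjacent* if they are joined by an edge or lie in one district. By Lemma 11 with $|S|=2$, graphs with $G\approx H$ have the same adjacencies.

We will often combine noise values of different districts, each taken from an outcome of positive probability. By independence the combination has positive probability, so the configuration it produces lies in the support.

A *triple* $(x,y,z)$ consists of nonadjacent vertices $x,z$ and a vertex $y$ adjacent to both. Since $x$ and $z$ lie in different districts, each triple has exactly one of the following types.

- *Collider:* $y$ has no child in $\{x,z\}$.
- *Separating:* $y$ has a child in $\{x,z\}$ outside its own district.
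- *Instrumental from $x$:* $x\to y\to z$, with $y$ and $z$ in one district.
- *Instrumental from $z$:* the same with $x$ and $z$ exchanged.

**Lemma 12.** If $G\approx H$, every triple has the same type in both graphs.

*Proof.* Work in the induced graph on the triple. By Lemma 11(iii), the copy support is realized exactly when the triple is not a collider.

A separating triple makes $x$ and $z$ independent given $y$, so it does not realize $\{y=x\oplus z\}$. An instrumental triple does. For example, if it is instrumental from $x$, let $x$ and the confounder $\lambda$ be independent fair bits, and put $y=x\oplus\lambda$ and $z=\lambda$.

It remains to distinguish the two instrumental types. With $x$ and $\lambda$ as above, the equations $y=\lambda(1-x)$ and $z=\lambda(1-y)$ realize
$$(x,y,z)\in\{000,\ 100,\ 010,\ 101\}.$$
Suppose a triple that is instrumental from $z$ realizes this set. Take the noise of $\{x,y\}$ from an outcome $000$, and the noise of $z$ from an outcome $101$. The result has $z=1$, so it must be $101$. But then $x$ has the same parent value and the same noise as in $000$, which forces $x=0$. This is a contradiction. ∎

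**Lemma 13.** Let $G\approx H$. A chordless entry path $v_0\to\dots\to v_k$ of a district of $G$ with $k\ge2$ is also a chordless entry path of a district of $H$.

*Proof.* The triple $(v_0,v_1,v_2)$ is instrumental from $v_0$. Hence $H$ contains $v_0\to v_1\to v_2$, with $v_1$ and $v_2$ in a district $D'$ that does not contain $v_0$. The only path vertex adjacent to $v_0$ is $v_1$. So, in either graph, a subset of the path that contains $v_0$ realizes the copy support exactly when $v_0$ is its only source.

Let $j\ge3$, and assume the claim for the path up to $v_{j-1}$. In $G$, the copy support is realized on $\{v_0,\dots,v_j\}$ but not on $\{v_0,\dots,v_{j-2},v_j\}$. The same holds in $H$, so the only $H$-parent of $v_j$ among $v_0,\dots,v_{j-1}$ is $v_{j-1}$. Thus $H$ has no edge $v_1\to v_j$, and by acyclicity it has no edge $v_j\to v_1$. These two vertices are adjacent, so $v_j\in D'$. ∎

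### 4.2 Recovering Districts

The next lemma treats a path that leaves a district and returns to it.

**Lemma 14.** Let $G\approx H$ and let $D$ be a district of $G$. Suppose $G$ contains $b\to u\to a\to w$, where $u,w\in D$, $a,b\notin D$, and $b$ is not adjacent to $w$. Put $S=\{a,b,u,w\}$. Then:

(i) $u$ has a child in $H[S]$;

(ii) if $w$ is a source of $H[S]$, then $H$ contains $a\to b$;

(iii) $u$ and $w$ lie in one district of $H$.

*Proof.* (i) The graph $G[S]$ realizes $\{a=u=b\oplus w\}$. Indeed, let $b$ and the confounder $\lambda$ of $D$ be independent fair bits, and put $u=b\oplus\lambda$, $a=u$ and $w=\lambda$. On the other hand, $G[\{a,b,w\}]$ makes $b$ and $w$ independent given $a$. Therefore
$$H[\{a,b,w\}]\text{ does not realize }\{a=b\oplus w\}.\tag{1}$$
Part (i) follows from Lemma 11(ii).

(ii) The graph $G[S]$ realizes the copy support, and hence so does $H[S]$. The nonadjacent vertices $b$ and $w$ therefore cannot both be sources of $H[S]$. The triple $(b,u,w)$ is a collider or is instrumental from $b$, so $H$ has no edge $u\to b$. The only possible parent of $b$ in $H[S]$ is $a$.

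(iii) If $G$ contains $u\to w$, apply Lemma 13 to $b\to u\to w$. Otherwise $(b,u,w)$ is a collider. Suppose $u$ and $w$ lie in different districts of $H$. Then $H$ contains $w\to u$, and by (i) it contains $u\to a$. So $w$ is a source of $H[S]$, and by (ii) $H$ contains
$$w\to u\to a\to b.$$

The adjacent vertices $u$ and $b$ are not joined by an edge of $H$, so they share a district. This district does not contain $w$, which is not adjacent to $b$. It does not contain $a$ either. Otherwise the adjacent vertices $w$ and $a$ would be joined by $w\to a$, and $(w,a,b)$ would be instrumental, contradicting (1). Thus $\{u,b\}$ is a district of $H[S]$.

Since $a$ and $b$ are adjacent, in $G$ they share a district or are joined by $b\to a$. Either way, both can read a fair bit $s$ that is independent of $\lambda$. The equations $b=s$, $w=\lambda$, $u=b\lambda$ and $a=s\oplus u$ show that $G[S]$ realizes
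$$(b,w,u,a)\in\{0000,\ 0100,\ 1001,\ 1110\}.$$
In a realization of this set by $H[S]$, take the noise of $\{u,b\}$ from an outcome $1110$ and all other noise from an outcome $0000$. Then $w=0$, and the support forces $u=0$. Next $a=0$, as in the outcome $0000$. Finally $b=1$, as in the outcome $1110$, since the only parent of $b$ is $a$. The result $1000$ is not in the support, a contradiction. ∎

Call two vertices of one district of $G$ *tied* if they are joined by an edge, or if their sets of external parents are incomparable under inclusion. In this subsection, $\operatorname{ext}$ always refers to $G$.

**Lemma 15.** If $G$ is pruned and $G\approx H$, then tied vertices lie in one district of $H$.

*Proof.* For vertices joined by an edge this follows from Lemma 13. Otherwise call them $u$ and $w$, and choose $b\in\operatorname{ext}(u)\setminus\operatorname{ext}(w)$ and $a\in\operatorname{ext}(w)\setminus\operatorname{ext}(u)$.

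If $G$ contains $u\to a$, then $b$ is not adjacent to $w$ by acyclicity, and Lemma 14 applies. The case $w\to b$ is symmetric. In the remaining case, $(b,u,w)$ and $(a,w,u)$ are colliders. Then $H$ has no edge between the adjacent vertices $u$ and $w$, so they share a district. ∎

A district of a pruned graph need not be connected by ties, so one more argument is required.

**Proposition 16.** If $G$ is pruned and $G\approx H$, then every district $D$ of $G$ is contained in a district of $H$.

*Proof.* The districts of $H$ divide $D$ into *parts*. Two vertices in different parts are not tied, and they are joined by an edge of $H$. Order $D$ by increasing $|\operatorname{ext}(v)|$, using a topological order of $H$ when the sizes are equal. Call this order $\prec$.

*Claim.* If $x$ and $y$ are tied and $w\in D$ lies in another part, then $w$ is not between $x$ and $y$ in $\prec$.

The claim implies the proposition. Suppose there are at least two parts. Let $C$ be the longest initial segment of $\prec$ contained in one part, and let $w$ be the next vertex. If $x\in C$ were tied to $y\in D\setminus C$, then $y$ would lie in the part of $x$, giving $x\prec w\prec y$. So there is no such pair. Hence no edge joins $C$ and $D\setminus C$, and the sets of external parents are comparable across this cut. By the choice of order, $C$ is detachable, contradicting that $G$ is pruned.

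We now prove the claim. If $\operatorname{ext}(x)$ and $\operatorname{ext}(y)$ are incomparable, then $\operatorname{ext}(w)$, being comparable to both, strictly contains both or is strictly contained in both. The claim follows in this case.

Otherwise $x$ and $y$ lie on a chordless entry path $v_0\to\dots\to v_k$ with $k\ge2$. By Lemma 13 this path is present in $H$, and $v_1,\dots,v_k$ lie in one part. We first show that, for every such path in a part not containing $w$,
$$v_0\in\operatorname{ext}(w)\iff H\text{ contains }v_k\to w.\tag{2}$$
If $v_0\in\operatorname{ext}(w)$, then $(v_0,w,v_k)$ is a collider, so the edge of $H$ between $v_k$ and $w$ points to $w$. Conversely, suppose $H$ contains $v_k\to w$ but $v_0\notin\operatorname{ext}(w)$. There are two possibilities.

- The vertices $v_0$ and $w$ are not adjacent. Then on $\{v_0,\dots,v_k,w\}$ the graph $H$ has one source, while $G$ has the sources $v_0$ and $w$ in different districts. This contradicts Lemma 11.
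- The graph $G$ contains $w\to v_0$. Then $(v_0,w,v_k)$ is not a collider, so $H$ contains $w\to v_0$ or $w\to v_k$. Either edge closes a cycle.

This proves (2). We finish by showing that $w$ follows all of $v_1,\dots,v_k$ in $\prec$, or precedes all of them.

(a) Suppose $v_0\in\operatorname{ext}(w)$. For $i\ge2$ we have $v_0\notin\operatorname{ext}(v_i)$, so $\operatorname{ext}(v_i)\subsetneq\operatorname{ext}(w)$ and $v_i\prec w$. By (2), $H$ contains $v_2\to w$. Let $b\in\operatorname{ext}(v_1)$. Either $b\in\operatorname{ext}(v_2)$, or $b\to v_1\to v_2$ is chordless and (2) applies to it. In both cases $b\in\operatorname{ext}(w)$. Thus $\operatorname{ext}(v_1)\subseteq\operatorname{ext}(w)$. Since $v_1$ is an ancestor of $w$ in $H$, we get $v_1\prec w$.

(b) Suppose $v_0\notin\operatorname{ext}(w)$. Then $\operatorname{ext}(w)\subsetneq\operatorname{ext}(v_1)$, so $w\prec v_1$. Let $i\ge2$. By (2), $H$ contains $w\to v_i$. A vertex $b\in\operatorname{ext}(w)\setminus\operatorname{ext}(v_i)$ would be a $G$-ancestor of $v_i$ through $v_1$, and hence not adjacent to $v_i$. Then $(b,w,v_i)$ would be a collider, contradicting $w\to v_i$. Thus $\operatorname{ext}(w)\subseteq\operatorname{ext}(v_i)$, and $w\prec v_i$. ∎

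### 4.3 Recovering Edge Directions

Let $G\approx H$ both be pruned. By Proposition 16 and Lemma 13, they have the same districts and the same internal edges. They also have the same adjacencies, so $G^+$ and $H^+$ have the same skeleton.

**Proposition 17.** Let $G\approx H$ both be pruned, let $D$ be a district with $|D|\ge2$, and let $a\notin D$. Every edge between $a$ and $D$ has the same direction in $G$ and $H$.

*Proof.* First suppose $a$ is not adjacent to some $w\in D$. For $v\in D$ adjacent to $a$, the triple $(a,v,w)$ is separating exactly when $v\to a$. Lemma 12 gives the result.

Now suppose $a$ is adjacent to all of $D$. In each graph, give $v\in D$ the *sign* $+$ if $a\to v$, and $-$ if $v\to a$. For $u,w\in D$, write $u\rhd w$ if some $b\in\operatorname{ext}(u)$ is not adjacent to $w$. Such a vertex $b$ differs from $a$. By the first paragraph, its edges to and from $D$ agree in the two graphs, so $\rhd$ is the same relation in both.

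Let $u\rhd w$ through $b$, and put $S=\{a,b,u,w\}$. We establish two facts. By symmetry they also hold with $G$ and $H$ exchanged.

*Fact 1. If $u$ has sign $-$ in $G$, then $(u,w)$ does not have signs $(+,+)$ in $H$.*

The equations in the proof of Lemma 14(i) show that $G[S]$ realizes $\{a=u=b\oplus w\}$. Suppose the signs in $H$ are $(+,+)$. Then $a$ and $b$ have no parent in $\{u,w\}$. In a realization by $H[S]$, take the noise of $\{u,w\}$ from an outcome $(b,w,u,a)=0000$ and the other noise from an outcome $1100$. The result has $b=1$ and $a=0$, so it must be $1100$. But then $w$ has the same noise and parent values as in $0000$, a contradiction.

*Fact 2. If $(u,w)$ has signs $(-,+)$ in $G$, then it has the same signs in $H$.*

By Fact 1 it suffices to rule out $w\to a$ in $H$. Suppose this edge is present. Note that Lemma 14 applies to $b\to u\to a\to w$.

If $H$ has no edge $u\to w$, then $w$ is a source of $H[S]$. Lemma 14(ii) gives $a\to b\to u$ in $H$. Then $u$ has no child in $H[S]$, contradicting Lemma 14(i).

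So $H$ contains $b\to u\to w\to a$. If $a$ and $b$ are adjacent, then $(b,a,w)$ is a collider in $H$ but not in $G$. If they are not adjacent, then $G[S]$ makes $a$ and $b$ independent given $u$, whereas $H[S]$ realizes $\{u=b\oplus w,\ a=w\}$. Both cases contradict $G\approx H$. This proves Fact 2.

There are now two cases.

(a) Both signs occur in one of the graphs, say $G$. Let $C\subset D$ be the set of vertices with sign $-$ in $G$. By acyclicity, no edge goes from $D\setminus C$ to $C$. We use the fact that $C$ is not detachable to find $u\in C$ and $w\in D\setminus C$ with $u\rhd w$.

If an edge goes from $C$ to $D\setminus C$, it ends a chordless entry path $v_0\to\dots\to v_k$, and we take $u=v_1$ and $w=v_k$. Otherwise there are $u\in C$, $w\in D\setminus C$ and $b\in\operatorname{ext}(u)\setminus\operatorname{ext}(w)$. The path $b\to u\to a\to w$ then shows that $b$ is not adjacent to $w$.

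Let $b$ witness $u\rhd w$. By Fact 2, $(u,w)$ has signs $(-,+)$ in both graphs. Consider any other $v\in D$.

- If $v\to b$, then $v$ is an ancestor of $a$ in both graphs, and has sign $-$ in both.
- If $b\to v$, then $v\rhd w$. By Fact 2, if $v$ has sign $-$ in one graph, it does in both.
- If $b$ is not adjacent to $v$, then $u\rhd v$. By Fact 2, if $v$ has sign $+$ in one graph, it does in both.

Hence all signs agree.

(b) The sign is constant on $D$ in each graph. If the two constants differ, then by Fact 1 there is no pair $u\rhd w$. So $D$ has no essential edge, and hence no internal edge. Also, every external parent of a member of $D$ is adjacent to all of $D$. Two incomparable sets of external parents would therefore give a directed cycle of length four, so these sets are nested. A vertex with fewest external parents then forms a detachable set, a contradiction. ∎

### 4.4 Proof of Theorem 10 and Consequences

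*Proof of Theorem 10.* Clearly (a) implies (b). DAGs with the same skeleton and v-structures have the same Markov distributions (Verma and Pearl, 1990). Marginalizing over the confounders and using Lemmas 7 and 9 shows that (c) implies (a).

Assume (b), so that $G^*\approx H^*$. Section 4.3 shows that the districts and skeletons agree, and that every edge meeting a district of size at least two has the same direction in both graphs. Let $x\to y\leftarrow z$ be a v-structure of $(G^*)^+$.

If $y$ has a confounder, or if $x$ and $z$ lie in one district, then both edges meet a district of size at least two. So the v-structure is present in $(H^*)^+$. Otherwise $x$ and $z$ are observed and nonadjacent, and $(x,y,z)$ is a collider. Lemma 12 then gives the same conclusion. By symmetry, (c) holds. ∎

**Corollary 18.** Let $G$ be quasi-Markovian.

(i) Two variables share a confounder in every quasi-Markovian graph equivalent to $G$ if, and only if, they share one in $G^*$.

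(ii) Every quasi-Markovian graph equivalent to $G$ is obtained from $G$ by trims, splits and their inverses.

*Proof.* Part (i) follows from Proposition 16 and $\mathcal M(G^*)=\mathcal M(G)$.

For (ii), call an edge $x\to y$ *covered* if $pa(y)=pa(x)\cup\{x\}$. Chickering (1995) shows that DAGs with the same skeleton and v-structures are connected by reversals of covered edges, using only edges on which the two DAGs disagree. Apply this to $(G^*)^+$ and $(H^*)^+$. By Proposition 17, each reversed edge joins two singleton districts $\{x\}$ and $\{y\}$. Its two orientations are the two splits of the graph in which the edge is replaced by the district $\{x,y\}$. ∎

The theorem also measures how much is lost by using equality constraints alone.

**Corollary 19.** On $n=2m+2$ binary variables, there are $(2^m-1)^m=2^{(1/4-o(1))n^2}$ pairwise inequivalent quasi-Markovian graphs whose models all have full dimension.

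*Proof.* Take the district $D=\{t,a_1,\dots,a_m,b_1,\dots,b_m\}$ and one more vertex $z$. Include the edges $z\to t$ and $t\to a_i$ for all $i$. Give each $b_j$ an arbitrary nonempty set of parents among the $a_i$. These graphs are pruned and have different skeletons, so they are inequivalent.

A hyperarc of $D$ is a pair $(h(0),h(1))$, which we view as an edge between two copies of $\{0,1\}^D$. By Lemma 3, it is valid if its two entries are equal, or differ exactly on the vertices in $D$ of an entry path. Flipping such a path, and then the same path without its last vertex, flips that vertex alone. So the bipartite graph of valid hyperarcs is connected, and its incidence matrix has rank $2^{|D|+1}-1$. The mixtures of valid hyperarcs therefore have dimension $2^{|D|+1}-2$, which is the dimension of all conditional distributions of $D$ given $z$. The law of $z$ is unrestricted. ∎

## 5. Inclusion under a Common Order

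We now let $G$ be an arbitrary causal graph, while $H$ remains quasi-Markovian. We assume that $V=\{1,\dots,n\}$ is listed in an order that is topological for both graphs, as when the variables are recorded over time. In this section, a private noise of $G$ is treated as a confounder with one child.

For $t\in V$, define the following sets in $G$.

- $K_t$ is the set of vertices reachable from $t$ by a sequence of vertices in $\{1,\dots,t\}$ in which consecutive members share a confounder. It includes $t$.
- $L_t$ is the set of confounders with a child in $K_t$.
- $T_t$ consists of $K_t$ and the parents of its members.

For $D\subseteq V$, form the DAG $G^D$ from the DAG of $G$ as follows. Whenever $t\notin D$, $v\in D$, $t<v$, and $v$ is a child of a confounder in $L_t$, add all edges from $T_t$ to $v$.

**Theorem 20 (Inclusion).** The following are equivalent.

(a) $\mathcal M(G)\subseteq\mathcal M(H)$.

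(b) For every $P\in\mathcal M(G)$ and every district $D$ of $H$,
$$Q_D(x)+Q_D(y)\le1\tag{3}$$
whenever $x$ and $y$ have positive probability and $H$-conflict in $D$.

(c) For every district $D$ of $H$, every entry path of $D$ in $G^D$ contains an $H$-parent of its last vertex.

Condition (c) takes one search in $G^D$ for each $v\in D$, with $pa_H(v)$ deleted. Thus inclusion can be decided in polynomial time and does not depend on the state spaces. In the running example, $\mathcal M(G_2)\not\subseteq\mathcal M(G_1)$ because the entry path $Z\to X\to Y$ avoids $M$.

For a single distribution, the inequalities (3) do not imply membership in $\mathcal M(H)$. For instance, they miss the Bell inequalities. The theorem says that a *graph* that implies (3) implies every constraint of $H$. Wood and Spekkens (2015) prove a result of this kind for the Bell graph, without an assumption on the order.

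We prove the theorem using two lemmas. The first computes $Q_D$ by a procedure that resamples confounders each time it reads a variable outside $D$.

**Lemma 21.** Let $P\in\mathcal M(G)$ be strictly positive and let $D\subseteq V$. There is a random $G^D$-valid hyperarc $h$ of $D$ with $\Pr(x\text{ lies on }h)=Q_D(x)$ for all $x$.

*Proof.* Fix equations $f_v$ that generate $P$. Let $\pi_t^x$ be the joint law of the confounders given $X_{\le t}=x_{\le t}$, so that $\pi_0^x$ is their prior law.

The equations of $K_t$ involve only $x_{T_t}$ and confounders in $L_t$. The equations of the other vertices up to $t$ involve no confounder in $L_t$. Hence both $\pi_{t-1}^x$ and $\pi_t^x$ are products of a law on $L_t$ and a law on the remaining confounders. Their second factors coincide, and the first factor of $\pi_t^x$ depends only on $x_{T_t}$.

Draw an initial state of the confounders from the prior. Independently, for each $t\notin D$ and each value $\xi$ of $T_t$, draw $W_{t,\xi}$ from the corresponding first factor. Given an input $x_{V\setminus D}$, process $t=1,\dots,n$ as follows.

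- If $t\in D$, output $x_t$ by applying $f_t$ to $x_{pa_G(t)}$ and the current state.
- If $t\notin D$, overwrite the state on $L_t$ with $W_{t,x_{T_t}}$.

For fixed draws this defines a hyperarc $h$. At a vertex $v\in D$, each confounder of $v$ either holds its initial value or was last overwritten at a step $t$ with $T_t\subseteq pa_{G^D}(v)$. So $x_v$ is a function of its $G^D$-parents, and $h$ is $G^D$-valid.

By induction on $t$, given that the outputs so far agree with $x$, the state after step $t$ has law $\pi_t^x$. For $t\in D$ this is Bayes' rule, and the output is $x_t$ with conditional probability $P(x_t\mid x_{<t})$. For $t\notin D$ it follows from the product form above. Multiplying over $t\in D$ gives $Q_D(x)$. ∎

The second lemma shows that every added edge can carry a signal. The construction makes the chosen values of the variables outside $D$ so unlikely that conditioning on them determines a chain of hidden bits.

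**Lemma 22.** Let $v_0\to\dots\to v_k$ be a chordless entry path of $D$ in $G^D$. For $s\in\{0,1\}$, let $x^s$ equal $s$ on the path and $0$ elsewhere. There are distributions in $\mathcal M(G)$ under which $x^0$ and $x^1$ have positive probability, and $Q_D(x^0)$ and $Q_D(x^1)$ are both arbitrarily close to $1$.

*Proof.* Call an index $i$ *added* if $v_{i-1}\to v_i$ is not an edge of $G$. For each added $i$, choose a vertex $t_i\notin D$ that causes this edge to be added, and write $K^i=K_{t_i}$ and $T^i=T_{t_i}$. Define the *block* $B_i$ to be $K^i\cup\{v_i\}$ if $i$ is added, and $\{v_i\}$ otherwise.

*The blocks are disjoint.* Let $j$ be added. The only path vertex in $T^j$ is $v_{j-1}$, because earlier ones would give chords and later ones exceed $t_j$. For $i<j$, the block $B_i$ is connected through shared confounders, and its members are at most $v_i\le v_{j-1}\le t_j$. If it met $K^j$, it would be contained in $K^j$. This would put $v_{i-1}$ in $T^j$, which is impossible. Since also $v_j$ exceeds every member of an earlier block, for every $j$, the blocks are disjoint. The vertex $v_0$ lies in no block, except possibly in $K^1$.

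*The equations.* If $v_0$ lies in no block, it is a fair coin. Every other vertex outside the blocks is $0$. If $i$ is not added, $v_i$ copies $v_{i-1}$.

Let $i$ be added. If $v_{i-1}\in K^i$, then $i=1$ and we put $c=v_0$. Otherwise let $c\in K^i$ be a child of $v_{i-1}$. Choose a sequence
$$t_i=w_0,\ w_1,\ \dots,\ w_m=v_i$$
with $w_0,\dots,w_{m-1}\in K^i$, in which consecutive members share a confounder and $c$ occurs exactly once, say $c=w_p$. It is obtained by joining a simple path from $t_i$ to $c$ with a simple path from $c$ to $v_i$.

For $j=1,\dots,m$, store a bit $\beta_j$ in a confounder shared by $w_{j-1}$ and $w_j$. Each bit equals $1$ with probability $\varepsilon\in(0,1)$, and all bits of all blocks are independent. Put $\beta_0=1$. For $0\le j<m$, the vertex $w_j$ performs *test $j$*, which passes when $\beta_j\le\beta_{j+1}$. The outputs are binary and are defined as follows.

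- A vertex of $K^i\setminus\{c\}$ outputs $0$ exactly when all its tests pass.
- If $c\ne v_{i-1}$, then $c$ outputs $1$ exactly when test $p$ fails and $v_{i-1}$ has value $1$.
- If $c=v_0$, then $c$ outputs $1$ exactly when test $p$ passes and a private fair coin shows $1$.
- The vertex $v_i$ outputs $\beta_m$.

*The conditional probabilities.* Different blocks use independent randomness. So, for a vertex $v$ in a block, $P(x^s_v\mid x^s_{<v})$ is the probability that its equation holds at $x^s$, given that the earlier equations of that block hold at $x^s$. The factors of $Q_D(x^s)$ from constant and copying vertices equal $1$. It remains to consider an added block.

Let $v\in K^i\cap D$. Then $v<t_i$ and $v\neq v_0$. With probability tending to $1$ as $\varepsilon\to0$, we have $\beta_1=\dots=\beta_m=0$. On this event all tests other than test $0$ pass, and test $0$ belongs to $t_i$. So all equations of $K^i\setminus\{t_i\}$ hold, except that the equation of $v_0$, if present, also requires its coin to equal $s$. The factor at $v$ is therefore a ratio of two probabilities that both tend to $1$ or both tend to $1/2$. It tends to $1$.

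Now consider $v_i$, which follows all of $K^i$. If $s=1$, the equations of $K^i$ force every test to pass, so $\beta_m=1$ and the factor equals $1$. These equations hold when all bits and the coin equal $1$, which has positive probability.

If $s=0$, the equations of $K^i$ force $\beta_1=\dots=\beta_p=1$. Given these values, the event $\beta_{p+1}=\dots=\beta_m=0$ has probability $(1-\varepsilon)^{m-p}$, and on it all equations of the block hold. Hence the factor at $v_i$ is at least $(1-\varepsilon)^{m-p}$.

Thus $P(x^s)>0$, and every factor of $Q_D(x^s)$ tends to $1$, for both values of $s$. ∎

*Proof of Theorem 20.* Conflicting configurations never lie on the same valid hyperarc, so (a) implies (b) by Lemma 4.

Suppose (c) fails. Then some chordless entry path of a district $D$ in $G^D$ contains no $H$-parent of its last vertex $v_k$. The configurations $x^0$ and $x^1$ of Lemma 22 agree on $pa_H(v_k)$ and differ at $v_k$. The left side of (3) can be made arbitrarily close to $2$, so (b) fails.

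Finally, assume (c), and let $P\in\mathcal M(G)$ be strictly positive. For each district $D$ of $H$, the random hyperarc of Lemma 21 is $H$-valid by Lemma 6. Since $P=\prod_D Q_D$, Lemma 4 gives $P\in\mathcal M(H)$. Strictly positive distributions are dense in $\mathcal M(G)$, because each variable can use its private noise to take a uniform value with small probability. As $\mathcal M(H)$ is closed, (a) follows. ∎

## 6. Conclusion

The pairwise test for valid hyperarcs shows that the edges of a district matter only through its chordless entry paths. From this we obtained a pruned form for quasi-Markovian graphs, and proved that it determines observational equivalence through the Verma–Pearl criterion. The same test led to a complete criterion for inclusion in a quasi-Markovian model under a common order. Both criteria run in polynomial time and account for all equality and inequality constraints.

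Three cases are not covered: equivalence when a variable has several confounders, inclusion between graphs with no common topological order, and continuous observed variables.

## Appendix A. Basic results

*Proof of Lemma 4.* Fix equations for $H$. Each value of $U_D$ determines an $H$-valid hyperarc $h_D$. The event $X=x$ occurs exactly when $x$ lies on every $h_D$, and these hyperarcs are independent. This gives the product formula. Conversely, given random valid hyperarcs, take independent copies of them as the noises $U_D$, and use equations that witness their validity.

Number the vertices in a topological order. Let $r_D(t)$ be the probability that the equations of $D\cap\{1,\dots,t\}$ hold at $x$. Then $P(x_{\le t})=\prod_D r_D(t)$. If $P(x)>0$ and $t\in D$, it follows that $P(x_t\mid x_{<t})=r_D(t)/r_D(t-1)$. The product over $t\in D$ telescopes to $r_D(n)=\Pr(x\text{ lies on }h_D)$.

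Finally, there are finitely many hyperarcs. So $\mathcal M(H)$ is a continuous image of a finite product of simplices, and is closed. ∎

*Proof of Lemma 11.* (i) It suffices to show that $G[S]$ realizes $\Sigma$ exactly when $G$ realizes $\Sigma$ padded with zeros outside $S$. Given equations for $G[S]$, set the other variables to $0$. Conversely, if the other variables are almost surely $0$, substitute $0$ for them in the equations of $S$.

(ii) Discard the equation of $u$. No other equation uses its value.

(iii) Sources in different districts are independent, so they cannot be equal and nonconstant. If all sources lie in one district, let them output a common fair bit from its noise, and let every other vertex copy a parent. ∎

## References

R. A. Ali, T. S. Richardson, and P. Spirtes. Markov equivalence for ancestral graphs. *Annals of Statistics*, 37(5B), 2009.

M. M. Ansanelli, E. Wolfe, and R. W. Spekkens. The observational partial order of causal structures with latent variables. arXiv:2502.07891, 2025.

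D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Uncertainty in Artificial Intelligence*, 1995.

H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780, 2026.

R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43:625–648, 2016. Numbering as in arXiv:1408.1809.

R. J. Evans. Latent-free equivalent mDAGs. arXiv:2209.06534, 2023.

T. C. Fraser. A combinatorial solution to causal compatibility. *Journal of Causal Inference*, 8, 2020.

J. Henson, R. Lal, and M. F. Pusey. Theory-independent limits on correlations from generalized Bayesian networks. *New Journal of Physics*, 16:113043, 2014.

S. Khanna, M. M. Ansanelli, M. F. Pusey, and E. Wolfe. Classifying causal structures: Ascertaining when classical correlations are constrained by inequalities. arXiv:2308.02380, 2023.

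J. Pearl. On the testability of causal models with latent and instrumental variables. In *Uncertainty in Artificial Intelligence*, 1995.

D. Poderini, R. Chaves, I. Agresti, G. Carvacho, and F. Sciarrino. Exclusivity graph approach to instrumental inequalities. In *Uncertainty in Artificial Intelligence*, PMLR 115, 2020.

D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18:910–926, 2018.

M. C. Sachs, E. E. Gabriel, R. J. Evans, and A. Sjölander. Deriving complete constraints in hidden variable models. arXiv:2601.11242, 2026.

M. Shridharan and G. Iyengar. Causal bounds in quasi-Markovian graphs. In *International Conference on Machine Learning*, 2023a.

M. Shridharan and G. Iyengar. Scalable computation of causal bounds. *Journal of Machine Learning Research*, 24, 2023b.

B. Steudel and N. Ay. Information-theoretic inference of common ancestors. *Entropy*, 17, 2015.

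J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. In *Uncertainty in Artificial Intelligence*, 2002.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence*, 1990.

C. J. Wood and R. W. Spekkens. The lesson of causal discovery algorithms for quantum correlations: Causal explanations of Bell-inequality violations require fine-tuning. *New Journal of Physics*, 17:033002, 2015.

M. Zaffalon, A. Antonucci, and R. Cabañas. Structural causal models are (solvable by) credal networks. In *Probabilistic Graphical Models*, 2020.
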